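\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}

\title{Unbiased Structured Output Learning with Abstention:\\ A Trichotomy, with Application to Prediction Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured predictions are often averaged and passed to a second model that was trained on true labels. They should then be legal, unbiased, and computable in polynomial time. We determine when these three requirements can be met, for every finite family of constraints over every finite alphabet, assuming $\NP\not\subseteq\Ppoly$. There are exactly three cases: abstention is unnecessary, it is necessary and sufficient, or it does not suffice. Two combinatorial parameters decide between them. The positive results use least-squares regression followed by a randomized pre-image step. The negative results hold for all efficient learners, even when the regression function is linear and known exactly. HEX graphs belong to the middle case. On them, one abstention symbol removes the bias at the regression rate, whereas every efficient predictor that never abstains can be made to lose almost all of the label mass. We also give a polynomial-time rule for abstaining jointly at the sentence and review levels in opinion analysis.
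\end{abstract}

\section{Introduction}

In aspect-based opinion mining, sentence labels are seldom the final product. They are averaged over a review and given to a second model, trained on true annotations, which predicts star ratings. \citet{garcia} built such a pipeline within their framework of Structured Output Learning with Abstention (SOLA), and found that the ratings improved when the sentence predictor could abstain. Their guarantees do not cover the pipeline, and they left open how to abstain jointly at the two levels. In their treatment abstention is also a computational burden, since it leads to a harder pre-image problem.

The difficulty in a pipeline is bias. A label that is present with probability $0.3$ in every sentence is never the likeliest outcome, so it is never predicted, and averaging does not repair the error. This is familiar from quantification \citep{forman}, from bias amplification in structured prediction \citep{zhao}, and from demographic imputation \citep{dong}. Reporting probabilities avoids the bias but gives up on producing a labeling. Drawing each label independently also avoids it, but violates the constraints between labels. Corpus-level corrections \citep{zhao} keep the outputs legal but rely on repeated exact inference.

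We ask when an efficient learner can be both legal and unbiased, and we answer the question for all finite constraint languages. For a whole class of output structures, which includes the HEX graphs used in SOLA, \emph{abstention is what makes the problem tractable}. Ordinary hierarchies do not need it. Hierarchies in which every active label must have an active child are not rescued by it. The upper bounds follow the two-step scheme of surrogate regression \citep{brouard,ciliberto} and adapt classical rounding ideas. The main work lies in the lower bounds. A learner only has to handle true conditional marginals, which it can estimate from data, so the usual hardness of inference says nothing about it. We give a single reduction that produces such marginals for every hard language.

Section 2 sets up the problem. Section 3 gives the decoder and its guarantee. Section 4 states the trichotomy, Section 5 returns to opinion pipelines, and Section 6 concludes. All proofs are in the supplementary material.

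\section{Structured Output Labeling in a Pipeline}

Let $\A$ be a finite alphabet. A \emph{constraint language} $\Gamma$ is a finite set of relations on $\A$. A \emph{$\Gamma$-structure} consists of $d$ nodes and a list of constraints, each applying a relation of $\Gamma$ to a tuple of nodes. The set $\Y\subseteq\A^d$ of \emph{legal labelings} contains those that satisfy all the constraints, and we assume it is nonempty. Three examples with $\A=\{0,1\}$ will serve throughout.

\medskip\noindent\textbf{Hierarchies.} The only relation is $y_{\rm child}\le y_{\rm parent}$.

\medskip\noindent\textbf{HEX graphs} \citep{deng}. Hierarchy edges are combined with exclusions $y_i+y_j\le1$.

\medskip\noindent\textbf{Exhaustive hierarchies.} The relation is $y_{\rm parent}=y_i\vee y_j$, and a label may have several parents.

\medskip
A \emph{partial labeling} is a vector $v\in(\A\cup\{\bot\})^d$. It \emph{asserts} $v_i$ at the nodes where $v_i\ne\bot$ and \emph{abstains} at the others. It is \emph{legal} if some $y\in\Y$ agrees with all its assertions.

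The downstream model receives a representation $\psi(v)\in[0,1]^{d\times\A}$. An asserted value $a$ is represented by the unit vector $e_a$. An abstention is represented by a probability vector on $\A$, its \emph{code}, chosen by the predictor. We say that the predictor has \emph{margin} $\theta$ if all entries of its codes are at most $1-\theta$. Some margin is needed, or an abstention could imitate an assertion. For binary labels and $\theta=1/2$ there is only one code, so each node is represented by a number in $\{0,\frac12,1\}$. Margin $\theta=1$ means that the predictor never abstains.

\subsection{Bias of a predictor}

Let $g^*(x)=\E[\psi(Y)\mid X=x]$ be the vector of conditional marginals. The \emph{bias} of a randomized predictor at $x$ is
\[
\beta(x)=\big\|\E[\psi(v)]-g^*(x)\big\|_\infty ,
\]
where the expectation is over the predictor's own randomness, for a fixed training sample.

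Bias is the part of the pipeline error that does not average out. Suppose that $m$ sentences are labeled independently and that the downstream model is linear with $\|w\|_1\le1$. Then
\[
\E\Big|\frac1m\sum_{l=1}^m\big\langle w,\psi(v_l)-g^*(x_l)\big\rangle\Big|\le\frac1m\sum_{l=1}^m\beta(x_l)+\frac1{2\sqrt m}.
\]
Conversely, a procedure that labels all the sentences jointly can be run on $m$ copies of $x$, after which one of its outputs is picked at random. The bias of this predictor is at most $\E\|\frac1m\sum_l\psi(v_l)-g^*(x)\|_\infty$. Our lower bounds therefore cover joint procedures too.

\subsection{Estimation of the marginals from training data}

Our decoders accept any estimate $\hat g$ of $g^*$. To isolate the computational question we classify languages in the \emph{linear model}, where $x\in\mathbb Q^D$ and $g^*(x)=Wx$. Least squares on $n$ examples then gives (Lemma~\ref{lem:ls})
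\begin{equation}\label{eq:ls}
\E\|\hat g(X)-g^*(X)\|_\infty\le\varepsilon_n:=\sqrt{\frac{D\ln(2d|\A|)}{n}}+\frac{2D}{n}.
\end{equation}
Algorithms may sample with rational probabilities, which fair coins simulate up to an exponentially small error.

\begin{definition}
$\Gamma$ is \emph{learnable with margin $\theta$} if a polynomial-time algorithm, given a $\Gamma$-structure, $n$ examples and an input, returns a legal partial labeling with margin $\theta$, and satisfies $\E\beta(X)\le2\varepsilon_n$ for every distribution in the linear model.
\end{definition}

\begin{definition}\label{def:hard}
$\Gamma$ is \emph{hard with margin $\theta$} if there are a constant $\beta_0>0$, $\Gamma$-structures $S_N$ and matrices $W_N$, of size polynomial in $N$, with the following property. No family of polynomial-size randomized circuits, reading polynomially many examples and returning legal partial labelings of $S_N$ with margin $\theta$, achieves $\E\beta(X)\le\beta_0$ for all large $N$ and all distributions with binary inputs and $g^*(x)=W_Nx$.
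\end{definition}

The circuits in Definition~\ref{def:hard} may depend on $S_N$ and $W_N$. They know the regression function and may use their training outputs in any way.

\section{Learning guarantee for unbiased prediction with abstention}

\begin{definition}
Let $F\subseteq\A^d$ be nonempty. An \emph{obstruction} of $F$ is a partial labeling that agrees with no element of $F$, but does so once any one of its assertions is dropped. Its size is its number of assertions. We write $k(\Gamma)$ for the supremum of $2$ and of the sizes of all obstructions of $\Y$, over all $\Gamma$-structures.
\end{definition}

Suppose $k=k(\Gamma)$ is finite. Let $Q$ be the polytope of families $p=(p_1,\dots,p_d)$ of probability vectors on $\A$ such that
\[
\sum_{i:\,\tau_i\ne\bot}\big(1-p_i(\tau_i)\big)\ge1\qquad\text{for every obstruction $\tau$ of $\Y$.}
\]
With $\theta=1/k$, the \emph{random-cost rule} has three steps.
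\begin{enumerate}
\item Compute a point $p\in Q$ closest to $\hat g(x)$ in $\|\cdot\|_\infty$. Let $a_i$ maximize $p_i$, and put $\eta_i=1-p_i(a_i)$.
\item Draw one number $U$ uniformly from $(0,\theta)$.
\item At each node $i$, assert $a_i$ if $\eta_i<U$. Otherwise abstain, with code $e_{a_i}+\max\{1,\theta/\eta_i\}\,(p_i-e_{a_i})$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
If $k(\Gamma)<\infty$, the random-cost rule runs in polynomial time, always returns a legal partial labeling with margin $1/k(\Gamma)$, and satisfies, for every estimate $\hat g$ and every $x$,
\[
\beta(x)\le2\,\|\hat g(x)-g^*(x)\|_\infty .
\]
\end{theorem}

The proof is in Supplement B. The rule is that of \citet{chow} with a random rejection cost. Varying an erasure threshold between two decoding stages goes back to \citet{forney}, and for HEX graphs the rule is the half-integral decomposition behind the algorithms of \citet{nt} and \citet{hochbaum}. \citet{finocchiaro} relate the fractional points of another relaxation, the Lov\'asz hinge, to abstention. Theorem~\ref{thm:upper} transfers any sup-norm regression rate to the pipeline. We now show that, up to the value of the margin, it covers every case in which abstention can succeed.

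\section{Pre-image for constrained structures: a trichotomy}

Without a limit on computation abstention is never needed. One can project $\hat g(x)$ onto the convex hull of $\psi(\Y)$, write the result as an average of legal labelings, and draw one of them. The obstacles below are therefore purely computational.

\subsection{Three classes of output structures}

\begin{definition}
A \emph{face} of a structure is the set of minimizers of $\langle c,\psi(y)\rangle$ over $y\in\Y$, for some rational vector $c$. We write $k^*(\Gamma)$ for the supremum of $2$ and of the sizes of all obstructions of faces of $\Gamma$-structures.
\end{definition}

Taking $c=0$ shows that $k(\Gamma)\le k^*(\Gamma)$.

\begin{theorem}[Trichotomy]\label{thm:main}
There is an absolute constant $C$ such that the following hold for every constraint language $\Gamma$ over a finite alphabet.
\begin{enumerate}
\item[(i)] If $k^*(\Gamma)<\infty$, then $\Gamma$ is learnable without abstention.
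\item[(ii)] If $k^*(\Gamma)=\infty$, then $\Gamma$ is hard without abstention, unless $\NP\subseteq\Ppoly$.
\item[(iii)] If $k(\Gamma)<\infty$, then $\Gamma$ is learnable with margin $1/k(\Gamma)$.
\item[(iv)] If $0<\theta\le1/2$ and $k(\Gamma)\ge(2/\theta)^C$, then $\Gamma$ is hard with margin $\theta$, unless $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

This gives the following classification.

\begin{center}
\begin{tabular}{lll}
\toprule
Condition & Abstention is & Example\\
\midrule
$k^*<\infty$ & unnecessary & hierarchies\\
$k<\infty=k^*$ & necessary and sufficient & HEX graphs\\
$k=\infty$ & insufficient at every margin & exhaustive hierarchies\\
\bottomrule
\end{tabular}
\end{center}

In the middle class the best margin lies between $1/k$ and $2k^{-1/C}$, so $k$ also determines it up to a polynomial.

The examples are easy to place. In a hierarchy, faces are closed under $\wedge$ and $\vee$, hence under the coordinatewise median, and Fact~\ref{f:bp} in the supplement gives $k^*=2$. In a HEX graph, activate the labels asserted present and all their ancestors. If this is not a legal extension, at most two assertions are responsible, so $k=2$. On the other hand, a clique of $r$ exclusions has a face on which exactly one label is present. The all-zero pattern is an obstruction of that face, so $k^*=\infty$. In an exhaustive binary tree with $r$ leaves, ``root present, all leaves absent'' is an obstruction of size $r+1$, so $k=\infty$.

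\subsection{Hardness from exact marginals}

The closest earlier results concern optimization with arbitrary costs. \citet{kstw} classify the approximability of Boolean constraint problems. \citet{dkm} show that a near-unanimity polymorphism, which exists exactly when $k(\Gamma)<\infty$, is necessary for constant-factor approximation of Min CSP. \citet{takhanov} and \citet{kz} classify exact optimization with unary costs. Under our assumption their tractable languages form our first class, because the decoder in (i) needs nothing more than exact optimization.

These results do not bound what a learner can do. A learner effectively holds a point of the convex hull of the solutions, and this point may give a solution away. We therefore need hard instances whose \emph{true} marginals are a fixed linear function of the input. Our reduction glues copies of an arbitrary large obstruction along a coloring game, in such a way that the true labeling of each copy departs from the obstruction in exactly one place. The marginals of all nodes are then known in advance. The same construction proves (ii) and (iv).

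Several ingredients are borrowed. Hiding a coloring by permuting its colors is due to \citet{gmw}, and was used for hardness of approximation by \citet{fk} and \citet{fhks}. The covering gadget follows \citet{ly}. Turning a learner into a worst-case circuit is in the spirit of \citet{schapire}; see \citet{blanc} for other learning lower bounds from worst-case assumptions.

The constant $\beta_0$ obtained in this generality is small. On HEX graphs, however, the failure is almost total in relative terms. Define the \emph{retained mass} $\rho(x)$ as a ratio. Its numerator is the expected number of labels asserted present, among those of positive conditional probability. Its denominator is the expected number of labels truly present. An unbiased predictor that never abstains has $\rho=1$.

\begin{theorem}\label{thm:hex}
Assume $\NP\not\subseteq\Ppoly$ and let $\epsilon>0$. There are HEX graphs $S_N$ and matrices $W_N$ of polynomial size such that no circuit family as in Definition~\ref{def:hard}, with or without abstention, achieves $\E\rho(X)\ge\epsilon$ for all large $N$ and all distributions with binary inputs and $g^*(x)=W_Nx$.
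\end{theorem}

The proof, in Supplement C, uses the graph of \citet{fglss}. On these instances an efficient unbiased predictor has to carry nearly all of the label mass through its abstentions, as the random-cost rule does.

\section{Application to opinion pipelines}

We now fix a HEX graph and represent each node by $0$, $\frac12$ or $1$. A wrong assertion costs $1$, and an abstention costs $c\in[0,1/2]$.

\subsection{Price of unbiasedness at the sentence level}

\begin{proposition}\label{prop:price}
Consider a node whose less likely value has conditional probability $q$. Every predictor with zero bias, legal or not, has expected loss at least $q(1+2c-2q)$ at this node. The random-cost rule with $\hat g=g^*$ attains this value at all nodes simultaneously. Every predictor with zero bias that never abstains has expected loss $2q(1-q)$.
\end{proposition}

Without abstention, unbiasedness can thus double the Bayes error $q$, as in \citet{cover}. Abstention lowers the factor to $1+2c$, and neither legality nor efficiency costs anything further.

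\subsection{Joint abstention at the sentence and review levels}

We turn to the question left open by \citet{garcia}. A review has sentence labelings $y_1,\dots,y_m$ and a vector of ratings $s$. The downstream model is an affine map $\Phi$ with weight vectors $w_j$, and we set $L^2=\sum_j\|w_j\|_1^2$. Given weights $\omega_i\ge0$ summing to one, the joint loss is
\[
\frac1m\sum_{l=1}^m\sum_{i=1}^d\omega_i\Big(1_{\{v_{li}\notin\{y_{li},\bot\}\}}+c\,1_{\{v_{li}=\bot\}}\Big)+\Big\|\Phi\Big(\frac1m\sum_{l=1}^m\psi(v_l)\Big)-s\Big\|_2^2 .
\]
Call $v$ \emph{coherent} if $\psi(v)\in Q$. Coherent partial labelings are legal, and every legal full labeling is coherent. Let $g_l^*$ and $s^*$ be the conditional means of $y_l$ and $s$ given the text of the review.

\begin{theorem}\label{thm:joint}
Given estimates $\hat g_l\in[0,1]^d$ and $\hat s$, a randomized polynomial-time decoder returns coherent $v_1,\dots,v_m$ whose expected joint loss, given the text, exceeds that of the best coherent choice by at most
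\[
\frac2m\sum_{l=1}^m\|\hat g_l-g_l^*\|_\infty+2L\|\hat s-s^*\|_2+\frac{L^2}{16m}.
\]
\end{theorem}

The decoder solves one convex program and applies steps 2 and 3 of the random-cost rule to each sentence. Up to the stated terms, it does as well as every abstention-free predictor, including those with unlimited computation.

\section{Conclusion}

Assuming $\NP\not\subseteq\Ppoly$, the role of abstention in legal, unbiased and efficient prediction is settled by two numbers: the largest obstruction of the output space, and the largest obstruction of its faces. For HEX graphs, a single abstention symbol turns an intractable problem into one solved by regression and linear programming.

The lower bounds are worst-case over the structures of a language. They concern predictors that must be unbiased on all labels, and so do not apply to a predictor tailored to a few known ratings. It remains open whether the best margin is of order exactly $1/k$, and how the classification changes for nonlinear downstream models.

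\appendix
\section*{Supplementary material}

\section{Results used without proof}

An operation $f:\A^{k+1}\to\A$ is a \emph{near-unanimity operation} if it returns $a$ whenever at least $k$ of its arguments equal $a$. It \emph{preserves} a relation if applying it coordinatewise to tuples of the relation gives a tuple of the relation.

\begin{fact}[\citealp{bp,jcc}]\label{f:bp}
Let $k\ge2$ and let $\mathcal R$ be a family of relations on $\A$. Some $(k+1)$-ary near-unanimity operation preserves all of $\mathcal R$ if and only if every nonempty relation obtained from $\mathcal R$ by conjunction, identification of variables and projection has only obstructions of size at most $k$. If such an operation preserves a finite language $\Gamma$, legality of a partial labeling of a $\Gamma$-structure is decidable in polynomial time.
\end{fact}

\begin{fact}[\citealp{tz}]\label{f:tz}
If one near-unanimity operation preserves every face of every $\Gamma$-structure, then $\langle c,\psi(y)\rangle$ can be minimized over $y\in\Y$ in polynomial time, for all $\Gamma$-structures and rational $c$.
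\end{fact}

This combines two results of that paper, applied to $\Gamma$ together with the unary costs $1_{\{y=a\}}$. An operation lies in the support of a fractional polymorphism exactly when it preserves the optimal set of every instance. The Sherali--Adams relaxation of level $(2,3)$ is exact when these operations satisfy the bounded width condition, as they do if they include a near-unanimity operation.

\begin{fact}[\citealp{gls}, Chapter 6]\label{f:gls}
Given a polynomial-time algorithm for linear optimization over a $0/1$ polytope, one can compute in polynomial time an $\ell_\infty$-closest point of the polytope to a rational vector, and write that point as a convex combination of vertices.
\end{fact}

\begin{fact}[\citealp{petrank}]\label{f:pet}
For some $\delta>0$ it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\delta$ of the edges monochromatic.
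\end{fact}

\begin{fact}[\citealp{raz}]\label{f:raz}
If a two-prover one-round game has value at most $1-\delta'$, its $t$-fold parallel repetition has value at most $2^{-\gamma t}$, where $\gamma>0$ depends only on $\delta'$ and on the sizes of the answer sets.
\end{fact}

\section{Proofs of the upper bounds}

\begin{lemma}\label{lem:ls}
In the linear model, let $\alpha$ be the minimum-norm solution of $\sum_i\alpha_ix_i=x$, and take $\alpha=0$ if there is no solution. Let $\hat g(x)$ be $\sum_i\alpha_i\psi(y_i)$ clipped to $[0,1]$. Then \eqref{eq:ls} holds.
\end{lemma}

\begin{proof}
Let $h=x^\top(xx^\top+\sum_ix_ix_i^\top)^+x$. The $n+1$ inputs are exchangeable and their leverage scores sum to at most $D$, so $\E h\le D/n$. If $h\le1/2$, then $x$ lies in the span of the $x_i$ and $\|\alpha\|_2^2=h/(1-h)\le2h$. In that case, given the inputs, each coordinate of $\sum_i\alpha_i\psi(y_i)-Wx$ is centered and, by Hoeffding's lemma, sub-Gaussian with variance proxy $\|\alpha\|_2^2/4$. The expected maximum absolute value of the $d|\A|$ coordinates is thus at most $\sqrt{h\ln(2d|\A|)}$, and clipping does not increase it. The event $h>1/2$ has probability at most $2D/n$, and the error never exceeds $1$. Jensen's inequality gives \eqref{eq:ls}.
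\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Conjunctions of relations of $\Gamma$ define $\Gamma$-structures, and an obstruction of a projection is an obstruction of the original relation. So Fact~\ref{f:bp} applies. We can therefore list all obstructions by testing the partial labelings with at most $k$ assertions, and step 1 is a linear program of polynomial size.

Every legal labeling disagrees with every obstruction somewhere, so $g^*(x)\in Q$. It follows that $\|p-\hat g(x)\|_\infty\le\|g^*(x)-\hat g(x)\|_\infty$, and hence $\|p-g^*(x)\|_\infty\le2\|\hat g(x)-g^*(x)\|_\infty$.

An illegal output would contain an obstruction $\tau$. Each of its at most $k$ assertions would have $1-p_i(\tau_i)<U<1/k$, contradicting $p\in Q$.

If $\eta_i\ge\theta$, the code is $p_i$, whose entries are at most $1-\theta$. If $0<\eta_i<\theta$, the code gives $1-\theta$ to $a_i$ and a total of $\theta\le1-\theta$ to the other values. In both cases the rule abstains with probability $\min\{1,\eta_i/\theta\}$, so the mean representation of node $i$ is $e_{a_i}+(p_i-e_{a_i})=p_i$. If $\eta_i=0$, the rule always asserts $a_i$, and $p_i=e_{a_i}$. Thus $\E\psi(v)=p$.
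\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (i) and (iii)]
Part (iii) follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:ls}.

For (i), let $\mathcal R$ be the family of all faces of $\Gamma$-structures. A nonempty conjunction of faces, with any identification of variables, is again a face: glue the structures and add their cost vectors. Projections create no new obstructions. By Fact~\ref{f:bp}, one near-unanimity operation preserves all faces. By Facts~\ref{f:tz} and~\ref{f:gls}, we can find in polynomial time a distribution on $\Y$ whose mean $p$ is a closest point to $\hat g(x)$ in the convex hull of $\psi(\Y)$. We output a draw from this distribution. The hull contains $g^*(x)$, so the bias is at most $2\|\hat g(x)-g^*(x)\|_\infty$, and Lemma~\ref{lem:ls} concludes.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{A coloring game}

Fix $t\ge1$. Let $A=\{1,2,3\}^t$, and let $B$ be the set of $t$-tuples of ordered pairs of distinct colors, so that $|A|=3^t$ and $|B|=6^t$. The letter $u$ ranges over $t$-tuples of vertices in $[N]$, and $e$ over $t$-tuples of two-element subsets of $[N]$. A vector $\sigma\in\{1,2\}^t$ selects the smaller or the larger endpoint in each coordinate. This defines a vertex tuple $u(e,\sigma)$ and a projection $\pi_\sigma:B\to A$.

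Let $G$ be a graph on $[N]$ with at least one edge. Call $e$ \emph{active} if all its coordinates are edges of $G$. Let $x_e\in\{0,1\}$ indicate this, and put $x(G)=(1,(x_e)_e)$. A \emph{strategy} assigns an answer $a(u)\in A$ to each $u$ and an answer $b(e)\in B$ to each $e$. Its \emph{value} is the probability that $\pi_\sigma(b(e))=a(u(e,\sigma))$, for a uniform active $e$ and a uniform $\sigma$.

For a graph of the second kind in Fact~\ref{f:pet}, the game with $t=1$ has value at most $1-\delta/2$. By Fact~\ref{f:raz}, every strategy for general $t$ then has value at most $2^{-\gamma t}$, where $\gamma>0$ is an absolute constant.

If $G$ is $3$-colorable, fix a proper coloring and apply an independent uniform permutation of the colors in each of the $t$ coordinates. This gives the random \emph{honest answers} $a^*(u)$ and, for active $e$, $b^*(e)$. They satisfy $\pi_\sigma(b^*(e))=a^*(u(e,\sigma))$ for every $\sigma$. Each $a^*(u)$ is uniform on $A$ and each $b^*(e)$ is uniform on $B$, whichever coloring was fixed.

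\begin{lemma}\label{lem:advice}
Let $s\ge2^{-\gamma t}$ be a constant. Suppose there is a polynomial $P$ with the following property. For all large $N$ and every nonempty set $\mathcal S$ of $3$-colorable graphs on $[N]$ with at least one edge, some distribution over circuits of size $P(N)$ maps a uniform $G\in\mathcal S$ to a strategy of expected value at least $2s$. Then $\NP\subseteq\Ppoly$.
\end{lemma}

\begin{proof}
Values are at most $1$, so the value exceeds $s$ with probability at least $s$. Hence one fixed circuit produces a value above $s$ on at least a fraction $s$ of $\mathcal S$. Start from the set of all $3$-colorable graphs with an edge, remove those handled by this circuit, and repeat. There are fewer than $2^{N^2}$ graphs, so $\lceil N^2/s\rceil$ circuits handle them all. On input $G$, run these circuits, compute the values of their strategies, and accept if one exceeds $s$. This accepts every $3$-colorable graph with an edge and rejects every graph of the second kind in Fact~\ref{f:pet}.
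\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, parts (ii) and (iv)}

We treat both parts together, with $\theta=1$ in part (ii). Put
\[
s=\theta^2/1024,\qquad t=\lceil\gamma^{-1}\log_2(1/s)\rceil .
\]
For a suitable absolute constant $C$ we have $1+3^t+6^t\le(2/\theta)^C$. By hypothesis there are then a $\Gamma$-structure $S_0$ with legal set $\Y_0$, a face $F$ of it, and an obstruction $\tau$ of $F$ of size $K\ge1+3^t+6^t$. In part (iv) we take $F=\Y_0$. None of these objects depends on $N$.

Call the $K$ nodes asserted by $\tau$ \emph{positions}, and call $\tau_j$ the \emph{default} value of position $j$. Since $\tau$ is an obstruction, for each position $j$ there is a labeling $y^j\in F$ that takes the default value at every position except $j$. Give distinct positions the names $0$, $a$ for $a\in A$, and $b$ for $b\in B$.

\medskip\noindent\textbf{The structure.} Create \emph{shared} nodes $[u,a]$ and $[e,b]$ for all $u,a,e,b$, with default values $\tau_a$ and $\tau_b$. For each $e$, each $\sigma$ and each subset $T\subseteq A$, add a copy of $S_0$ in which
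\begin{itemize}
\item position $a$ is identified with $[u(e,\sigma),a]$, for every $a\in T$;
\item position $b$ is identified with $[e,b]$, for every $b$ with $\pi_\sigma(b)\notin T$.
\end{itemize}
All other nodes of the copy are \emph{private}. The result is a $\Gamma$-structure $S_N$ of size polynomial in $N$. It does not depend on any graph.

\medskip\noindent\textbf{The conditional distribution.} Given $x=x(G)$ with $G$ $3$-colorable, draw honest answers. Give $[u,a]$ the value $y^a_a$ if $a=a^*(u)$, and its default otherwise. Give $[e,b]$ the value $y^b_b$ if $e$ is active and $b=b^*(e)$, and its default otherwise. Label the copy $(e,\sigma,T)$ as follows, where $a^*=a^*(u(e,\sigma))$:
\[
y^{a^*}\ \text{ if } a^*\in T;\qquad
y^{b^*(e)}\ \text{ if } a^*\notin T \text{ and $e$ is active};\qquad
y^0\ \text{ otherwise.}
\]
This agrees with the values of the shared nodes. Indeed, for active $e$ we have $\pi_\sigma(b^*(e))=a^*$, so position $b^*(e)$ is shared exactly when position $a^*$ is not. We obtain a legal labeling of $S_N$ whose restriction to every copy lies in $F$.

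The node $[u,a]$ differs from its default with probability $3^{-t}$, and $[e,b]$ does so with probability $x_e6^{-t}$. The copy $(e,\sigma,T)$ receives
\begin{itemize}
\item $y^a$ with probability $3^{-t}$, for each $a\in T$;
\item $y^b$ with probability $x_e6^{-t}$, for each $b$ with $\pi_\sigma(b)\notin T$;
\item $y^0$ with probability $(1-x_e)(1-|T|3^{-t})$.
\end{itemize}
All these probabilities are linear in $x(G)$, whose first coordinate is $1$. Therefore $g^*(x)=W_Nx$ for a matrix $W_N$ that does not depend on $G$. Note also that when $e$ is active, the private positions of its copies take their default values with probability one.

\medskip\noindent\textbf{From small bias to a good strategy.} Fix a training sample and an input $x(G)$. Consider a randomized predictor with legal outputs $v$, margin $\theta$, and bias $\beta$ at this input. Call a shared node or a private position \emph{flagged} if $v$ does not assert its default value. At a flagged node $i$, the representation gives weight at most $1-\theta$ to the default. Markov's inequality yields
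\begin{equation}\label{eq:flag}
\Pp(i\text{ is flagged})\le\frac{\Pp(Y_i\ne\text{default}\mid x)+\beta}{\theta}.
\end{equation}

Call a copy \emph{sound} if none of its private positions is flagged and, in part (ii), the restriction of $v$ to it lies in $F$. For a copy with active $e$, the first condition fails with probability at most $K\beta/\theta$, by \eqref{eq:flag}.

For the second condition, let $c$ be the cost vector that defines $F$. Let $\Delta>0$ be the smallest excess of $\langle c,\psi(y)\rangle$ over its minimum, among $y\in\Y_0\setminus F$. In part (ii) the predictor never abstains, so its restriction to the copy lies in $\Y_0$. The true labeling always attains the minimum cost on the copy, so the expected excess cost of $v$ on the copy is at most $\|c\|_1\beta$. The second condition thus fails with probability at most $\kappa\beta$, where $\kappa=\|c\|_1/\Delta$. We set $\kappa=0$ if $F=\Y_0$.

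In a sound copy, the restriction of $v$ agrees with some element of $F$. In part (iv) this holds because $v$ is legal. No element of $F$ takes the default value at every position, so \emph{some shared node of a sound copy is flagged}.

Define the lists
\[
\Lambda(u)=\{a:[u,a]\text{ is flagged}\},\qquad \Lambda(e)=\{b:[e,b]\text{ is flagged}\}.
\]
Fix an active $e$ and a vector $\sigma$, and let $u=u(e,\sigma)$. Suppose that all $2^{3^t}$ copies $(e,\sigma,T)$ are sound, and consider $T=A\setminus\Lambda(u)$. No node $[u,a]$ with $a\in T$ is flagged. The flagged shared node of this copy is therefore some $[e,b]$ with $\pi_\sigma(b)\notin T$. In other words,
\begin{equation}\label{eq:lists}
\text{there is } b\in\Lambda(e)\text{ with }\pi_\sigma(b)\in\Lambda(u).
\end{equation}

Now assume that
\[
\beta\le\beta_1:=\min\Big\{6^{-t},\ \frac{2^{-3^t}}{4(K/\theta+\kappa)}\Big\}.
\]
Then all these copies are sound with probability at least $3/4$. Summing \eqref{eq:flag} gives
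\[
\E|\Lambda(u)|\le\frac{1+3^t\beta}{\theta}\le\frac2\theta,\qquad \E|\Lambda(e)|\le\frac{1+6^t\beta}{\theta}\le\frac2\theta .
\]
Each list therefore has more than $8/\theta$ elements with probability at most $1/4$. With probability at least $1/4$, \eqref{eq:lists} holds and both lists have at most $8/\theta$ elements.

Choose each answer independently and uniformly from its list, and arbitrarily if the list is empty. The pair $(e,\sigma)$ is won with probability at least $\frac14(\theta/8)^2=\theta^2/256$. Averaging over $(e,\sigma)$, the strategy has expected value at least $\theta^2/256$.

\medskip\noindent\textbf{From a learner to a circuit.} Let $\beta_0=\beta_1/2$, and suppose that a circuit family achieves $\E\beta(X)\le\beta_0$ as in Definition~\ref{def:hard}. Given a set $\mathcal S$ as in Lemma~\ref{lem:advice}, let $X=x(G)$ with $G$ uniform in $\mathcal S$, and draw $Y$ as above. This distribution satisfies $g^*(x)=W_Nx$.

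With probability at least $1/2$ over the training sample and $G$, the bias is at most $\beta_1$. The resulting strategy thus has expected value at least $\theta^2/512=2s$. Hard-wire the training sample, the learner's coins, and independent random orderings of the answer sets, which serve to choose from the lists. This gives a distribution over circuits whose size is bounded by a polynomial independent of $\mathcal S$. The training outputs are part of the circuit, so we never need to generate them efficiently. Lemma~\ref{lem:advice} gives $\NP\subseteq\Ppoly$. \qed

\subsection{Proof of Theorem~\ref{thm:hex}}

Let $s=\epsilon/2$ and choose $t$ with $2^{-\gamma t}\le s$. The HEX graph has a node $[e,b]$ for each $e$ and $b$, and no hierarchy edges. Two distinct nodes $[e,b]$ and $[e',b']$ exclude each other if $e=e'$, or if there are $\sigma,\sigma'$ with
\[
u(e,\sigma)=u(e',\sigma')\qquad\text{and}\qquad\pi_\sigma(b)\ne\pi_{\sigma'}(b').
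\]
Given $x(G)$, the true labeling makes $[e,b^*(e)]$ present for each active $e$, and all other labels absent. It is legal, and $[e,b]$ is present with probability $x_e6^{-t}$, which is linear in $x(G)$. The number of labels present equals the number of active tuples.

Take any legal partial labeling. It asserts at most one node $[e,b]$ present for each $e$. For each such node, set $b(e)=b$ and set $a(u(e,\sigma))=\pi_\sigma(b)$ for all $\sigma$. The exclusions make these choices consistent. Complete the strategy arbitrarily. Its value is at least the fraction of active tuples that have a node asserted present, and this fraction has expectation $\rho(x)$.

A learner with $\E\rho(X)\ge\epsilon$ therefore yields strategies of expected value at least $2s$. Hard-wiring its sample and coins as above, Lemma~\ref{lem:advice} gives $\NP\subseteq\Ppoly$. \qed

\section{Proofs for Section 5}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
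Let $z$ be the probability of asserting the less likely value. Zero bias forces the predictor to abstain with probability $2(q-z)$, and so to assert the other value with probability $1-2q+z$. Its expected loss is
\[
z(1-q)+2c(q-z)+(1-2q+z)q=q(1+2c-2q)+z(1-2c).
\]
This is minimized at $z=0$, which is the choice of the random-cost rule at every node. A predictor that never abstains has $z=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
For $g\in[0,1]$, let $\phi(\cdot\,;g)$ be the piecewise linear function through $(0,g)$, $(\frac12,c)$ and $(1,1-g)$. It is convex because $c\le1/2$. The decoder minimizes
\[
J(p_1,\dots,p_m)=\frac1m\sum_{l,i}\omega_i\,\phi(p_{li};\hat g_{li})+\Big\|\Phi\Big(\frac1m\sum_lp_l\Big)-\hat s\Big\|_2^2
\]
over $Q^m$. This is a convex quadratic program of polynomial size. The decoder then applies steps 2 and 3 of the random-cost rule to each $p_l$, with independent costs $U_l\in(0,1/2)$. Write $J(v)$ for the value of $J$ at $(\psi(v_1),\dots,\psi(v_m))$.

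\emph{The outputs are coherent.} Obstructions have size at most two. If a single assertion is an obstruction, it has probability zero under $p_l$, so the opposite value is always asserted. If one of the two assertions of an obstruction is made, it has probability above $1-U_l$. The other then has probability below $U_l$, so its opposite is asserted. If neither is made, each contributes at least $1/2$ to the corresponding inequality of $Q$. In every case the inequality holds for $\psi(v_l)$.

\emph{Rounding costs at most $L^2/(16m)$.} Each coordinate of $\psi(v_l)$ has mean $p_{li}$. It takes its values at the ends of one of the intervals $[0,\frac12]$ and $[\frac12,1]$, on which $\phi$ is affine. So the first term of $J$ is preserved in expectation. The variable $\langle w_j,\psi(v_l)\rangle$ has range at most $\|w_j\|_1/2$, hence variance at most $\|w_j\|_1^2/16$. By independence across sentences,
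\[
\E J(v)\le\min_{Q^m}J+\frac{L^2}{16m}\le J(v')+\frac{L^2}{16m}
\]
for every coherent choice $v'$.

\emph{Estimation error.} Let $R(v)$ be the conditional expectation of the joint loss. Up to a term that does not depend on $v$, it equals $J(v)$ with $g_l^*$ and $s^*$ in place of $\hat g_l$ and $\hat s$. This substitution changes the first term by at most $\frac1m\sum_l\|\hat g_l-g_l^*\|_\infty$. It changes the second by $2\langle\Phi(\bar v),\hat s-s^*\rangle$ plus a constant, where $\bar v=\frac1m\sum_l\psi(v_l)$. Since $\|\Phi(\bar v)-\Phi(\bar v')\|_2\le L$, we obtain
\[
R(v)-R(v')\le J(v)-J(v')+\frac2m\sum_l\|\hat g_l-g_l^*\|_\infty+2L\|\hat s-s^*\|_2 .
\]
Taking expectations and using the previous bound completes the proof.
\end{proof}

\end{document}
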